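\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{fact}[definition]{Fact}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\acc}{\mathrm{acc}}
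\newcommand{\rej}{\mathrm{rej}}
\setlist[enumerate]{label=(\alph*)}

\title{The Cost of Source-Dependent Proxies in\\ Selective Credibility-Limited Belief Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Belief update describes how an agent's beliefs follow a changing world. In the selective credibility-limited (SCL) update of Aravanis and Koutras, each initially possible world may replace an unrealizable epistemic input by a weaker proxy of its own. The complexity of finding such proxies was left open. We study it for a single transition: the credible sets and plausibility orders are fixed, the prior beliefs, the input and the outcome are given as propositional formulae, and the question is whether some choice of proxies yields that outcome. Under Winslett's order with one irreversible atom, the question is $\Pi_2^p$-complete for priors with one world, $\PSPACE$-complete for two worlds, and $\NEXP$-complete for three. In the same setting, proxies of polynomial circuit size always suffice for one world; they suffice for two worlds iff $\PSPACE\subseteq\Ppoly$, and for three iff $\NEXP\subseteq\Ppoly$. We then allow arbitrary priors, and take as credible the worlds within a fixed Hamming distance $k$, ordered by distance. For every $k\geq2$, the question is $\coNP$-complete for credibility-limited update, $\PSPACE$-complete for maximal consistency-preserving SCL update, and $\NEXP$-complete for general and for consistency-preserving SCL update. For $k=1$, the last two problems become $\coNP$-complete, while the others keep their complexity.
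\end{abstract}

\noindent\textbf{\textit{Keywords:}} Belief Update, Non-Prioritized Belief Change, Selective Acceptance, Computational Complexity, Succinctness

\section{Introduction}

An agent may have to change its beliefs because they were mistaken, or because the world has changed. The first case is the subject of \emph{belief revision}~\cite{agm}, and the second of \emph{belief update}. In the account of Katsuno and Mendelzon (KM)~\cite{km}, update works world by world. Every world that the agent considers possible is moved to its most plausible successors satisfying the epistemic input, and the results are collected.

Some inputs cannot be realized from some source worlds. Ferm\'e \emph{et al.}~\cite{fkps} therefore give each source a set of credible successors. A source that cannot credibly reach the input is discarded in their \emph{credibility-limited} (CL) update, and left where it is in the \emph{consistent} (CCL) variant. Aravanis and Koutras~\cite{ak} add a third possibility, modelled on selective revision~\cite{fh}. In their \emph{selective credibility-limited} (SCL) update, the source weakens the input to a \emph{proxy} and is updated by that proxy instead. They axiomatize SCL operators and two sub-classes, the consistency-preserving and the maximal consistency-preserving operators, and prove that the framework strictly extends KM, CL, and CCL update.

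Their representation theorems recover the proxies from the updates of \emph{complete} belief sets, one source at a time. Among the questions they leave open are the existence of admissible proxies and the complexity of determining them. Some admissible proxy always exists, so these questions acquire their force when the outcome is prescribed. Suppose that we know what a robot can do and what it believed, and that we observe, or wish to specify, what it believes after an instruction. Are there proxies that account for this transition, and can they be written down compactly? For a complete prior, one need only try the input itself and its disjunction with the outcome. One might hope that this extends, at moderate cost, to priors with a few worlds, or to agents that can make only small changes.

The present article determines how far it extends, for two standard orders of plausibility. First, we consider Winslett's order, with the single credibility constraint that a broken object stays broken. Deciding whether suitable proxies exist is $\Pi_2^p$-complete for one source world, $\PSPACE$-complete for two, and $\NEXP$-complete for three (Theorem~\ref{thm_few}). Second, in that setting, proxies of polynomial circuit size suffice for two sources exactly if $\PSPACE\subseteq\Ppoly$, and for three exactly if $\NEXP\subseteq\Ppoly$ (Theorem~\ref{thm_size}). With three sources, finding proxies takes exponential time, without any complexity assumption (Corollary~\ref{cor_time}). Third, we consider arbitrary priors and agents that can change at most $k$ atoms, preferring fewer changes. For every fixed $k\geq1$, we determine the complexity for CL, CCL, and all three SCL classes (Theorem~\ref{thm_hamming}). For $k\geq2$, the inclusions of CCL in maximal consistency-preserving SCL update, and of the latter in consistency-preserving SCL update, correspond to steps from $\coNP$ to $\PSPACE$ to $\NEXP$.

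These are worst-case results, with the signature as part of the instance. They concern the search for proxies, and do not assert that applying a given operator is this hard.

\paragraph{Roadmap.}
Section~\ref{sec_related} discusses earlier work, and Section~\ref{sec_prelude} fixes notation and states the results that we cite. Section~\ref{sec_scl} recalls SCL update. Section~\ref{sec_obtain} reduces the existence of proxies to a covering problem and derives upper bounds. Section~\ref{sec_few} treats priors with few worlds, and Section~\ref{sec_bounded} treats bounded change. The last section concludes.

\section{Related Work}
\label{sec_related}

Eiter and Gottlob~\cite{eg92} located inference under the classical propositional revision and update operators within the polynomial hierarchy, typically at its second level. They reached $\PSPACE$-completeness by allowing unbounded nesting of counterfactuals~\cite{eg96}. Cadoli \emph{et al.}~\cite{cdls} and Delgrande, Jin, and Pelletier~\cite{djp} gave conditional lower bounds on the size of the \emph{result} of a belief change. Our instances involve one update, whose result is part of the instance. The object that is hard to find and to represent is the proxy. We know of no earlier complexity results for SCL update.

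The closest decision problem is that of Liberatore~\cite{lib}, who asks whether a given result of merging can be produced by some weighting of the sources. We borrow his term \emph{obtainability}. His problem is in $\coNP$ for the drastic distance and in $\Pi_2^p$ for the Hamming distance. Booth and Nittka~\cite{bn} reconstruct an agent's epistemic state from observed revisions. In our problem, plausibility is known, and only the part of the input accepted at each source is hidden.

Our covering problem is an instance of \emph{cooperative list colouring}~\cite{ahhs,abchj}. Hardness with three colours is in the spirit of Kratochv\'il's result on precolouring extension in bipartite graphs~\cite{kra}, and we use the method of succinct instances of Papadimitriou and Yannakakis~\cite{py}. What has to be shown here is that such instances occur inside fixed, standard orders on worlds, where the reduction can choose neither the comparabilities nor the credible sets.

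\section{Formal Prelude}
\label{sec_prelude}

We work with propositional sentences over a finite signature. A world is identified with the set of atoms that it makes true, and $\mathbb M$ is the set of all worlds. We write $[\varphi]$ for the set of models of $\varphi$, and $Cn(\varphi)$ for its set of consequences. A \emph{belief set} $K$ is a deductively closed set of sentences, with models $[K]$. For $X\subseteq\mathbb M$, let $\gamma_X$ be a sentence with $[\gamma_X]=X$. The \emph{distance} between worlds $w$ and $r$ is $|w\triangle r|$, where $\triangle$ is symmetric difference.

For a preorder $\preceq$ with strict part $\prec$, the set $\min(X,\preceq)$ consists of the members of $X$ that have no member of $X$ strictly below them. An \emph{antichain} is a set containing no pair $r\prec r'$. Thus, an antichain may be empty, and may contain equally plausible worlds.

Hardness refers to polynomial-time many-one reductions. The classes $\EXP$ and $\NEXP$ are deterministic and non-deterministic time $2^{n^{O(1)}}$, and $\Ppoly$ is the class of languages with polynomial-size circuits.

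A set of bit strings of a fixed length, or a relation on such strings, is \emph{succinct} if it is given by a propositional formula. A \emph{succinct CNF} has variables $\{0,1\}^\ell$ and a succinct set $Q\subseteq\{0,1\}^\ell$ of clause names. Each clause has three literals, not necessarily distinct, and the relations ``the $j$-th literal of $c$ is $x$'' and ``the $j$-th literal of $c$ is $\neg x$'' are succinct. We use the following standard encodings of computations.

\begin{fact}[{see \cite{py} and \cite[Chapters 19--20]{pap}}]\label{fact_succinct}
\leavevmode
\begin{enumerate}
\item Satisfiability of succinct CNFs is $\NEXP$-hard.
\item Let $A\in\EXP$. From $1^n$ one can compute in polynomial time a satisfiable succinct CNF, and from $y\in\{0,1\}^n$ one of its variables $x_y$, such that, in every satisfying assignment, $x_y$ is true iff $y\in A$.
\item Let $A\in\PSPACE$. From $1^n$ one can compute in polynomial time a succinct relation $\to$ on $\{0,1\}^\ell$, of out-degree at most one, and two distinct strings $\acc$ and $\rej$ without successors. From $y\in\{0,1\}^n$ one can compute in polynomial time a third string $\init(y)$, which leads to $\acc$ if $y\in A$, and to $\rej$ otherwise.
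\end{enumerate}
\end{fact}

Part (c) is the configuration graph of a deterministic machine. Parts (a) and (b) are the Cook--Levin tableau; for (b), take the disjoint union of the tableaux of a deterministic machine on all inputs of length $n$, without requiring acceptance. A tableau is usually presented by a circuit that maps the index of a clause to its literals. To obtain formulae, name the clause by the values of all inputs and gates of that circuit. Correctness of a name is then a conjunction of local tests, and the literals are substrings of the name. Names can be padded to a common length $\ell\geq2$.

\begin{theorem}[Fenner, Gurjar, and Thierauf, \cite{fgt}]\label{thm_fgt}
The existence of a perfect matching in a bipartite graph with $N$ vertices is decided by circuits of size $N^{O(\log N)}$ and depth $O(\log^2N)$ that are uniform in polylogarithmic time. Hence, by depth-first evaluation~\cite{bor}, it is decidable in space $(\log N)^{O(1)}$.
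\end{theorem}

\begin{theorem}[{Easy Witnesses, \cite{ikw}; in this form, \cite{wil}}]\label{thm_ikw}
Assume $\NEXP\subseteq\Ppoly$. Let $q$ be a polynomial, and let $V(x,Y)$ be a predicate, decidable in time $2^{|x|^{O(1)}}$, on strings with $|Y|=2^{q(|x|)}$. Then there is a polynomial $p$ such that, whenever $V(x,Y)$ holds for some $Y$, it holds for the truth table of some circuit of size at most $p(|x|)$.
\end{theorem}

\section{Selective Credibility-Limited Belief Update}
\label{sec_scl}

We need only the semantic side of the framework.

\begin{definition}[Credible Faithful Assignment, \cite{fkps}]
A credible faithful assignment gives each world $w$ a set $C_w\subseteq\mathbb M$ containing $w$, and a preorder $\preceq_w$ on $C_w$ in which $w$ is strictly below every other world.
\end{definition}

A sentence is \emph{credible} from $w$ if it has a model in $C_w$. A \emph{transformation assignment} $\mathcal F$ gives each world $w$ a function $f_w$ from sentences to sentences, and $f_w(\varphi)$ is the \emph{proxy} of $\varphi$ at $w$. The following properties, required for all $w$, $\varphi$, and $\psi$, are those of~\cite{ak}.

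\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(F1)}] $\varphi\models f_w(\varphi)$.
\item[\textbf{(F2)}] If $\varphi\equiv\psi$, then $f_w(\varphi)\equiv f_w(\psi)$.
\item[\textbf{(F3)}] $f_w(f_w(\varphi))\equiv f_w(\varphi)$.
\item[\textbf{(F4)}] If $\varphi$ is credible from $w$, then $f_w(\varphi)\equiv\varphi$.
\item[\textbf{(F5)}] If $\varphi$ is consistent, then $f_w(\varphi)$ is credible from $w$.
\item[\textbf{(F6)}] If $\varphi\models\psi\models f_w(\varphi)$ and $\psi$ is credible from $w$, then $\psi\equiv f_w(\varphi)$.
\end{itemize}

\begin{definition}[SCL Update Operators, \cite{ak}]
A credible faithful assignment and a transformation assignment satisfying (F1)--(F4) determine an SCL update operator $\diamond$ by
\[
[K\diamond\varphi]=\bigcup_{w\in[K]}\min\big([f_w(\varphi)]\cap C_w,\preceq_w\big). \tag{SCL}
\]
The operator is consistency-preserving (CP) if (F5) holds too, and maximal consistency-preserving (MCP) if both (F5) and (F6) hold.
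\end{definition}

CL update is the case $f_w(\varphi)=\varphi$. CCL update is the case in which $f_w(\varphi)=\varphi\vee\gamma_{\{w\}}$ whenever $\varphi$ is not credible from $w$; every CCL operator is MCP~\cite{ak}.

A \emph{scheme} specifies a credible faithful assignment for each signature. It is \emph{tractable} if $r\in C_w$ and $r\preceq_wr'$ are decidable in polynomial time. Our lower bounds use the following tractable schemes, whose orders are those of Winslett~\cite{win} and Forbus~\cite{for}, respectively.

\begin{definition}[The Schemes $\W$ and $\Ham_k$]
\leavevmode
\begin{enumerate}
\item The scheme $\W$ is defined on signatures containing a distinguished atom $b$. Put $C_w=[b]$ if $b\in w$, and $C_w=\mathbb M$ otherwise. Put $r\preceq_wr'$ iff $w\triangle r\subseteq w\triangle r'$.
\item For $k\geq1$, the scheme $\Ham_k$ has $C_w=\{r:|w\triangle r|\leq k\}$, and $r\preceq_wr'$ iff $|w\triangle r|\leq|w\triangle r'|$.
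\end{enumerate}
\end{definition}

The next example is a variant of the cup scenario of~\cite{fkps,ak}.

\begin{example}[Running Cup Scenario]\label{ex_cup}
Let $b$, $t$, $u$, and $c$ say that a cup is broken, on the table, upright, and clean. Under $\W$, a broken cup stays broken. A robot regards $w_1=\{b,u\}$ and $w_2=\{b\}$ as possible, and is told to put the cup on the table and mend it, so that $\varphi=t\wedge\neg b$. CL update yields inconsistency, and CCL update changes nothing. With the proxies
\[
f_{w_1}(\varphi)=t\wedge\big(\neg b\vee(u\leftrightarrow c)\big)
\qquad\text{and}\qquad
f_{w_2}(\varphi)=t\wedge\big(\neg b\vee\neg(u\leftrightarrow c)\big),
\]
each source contributes two of the four models of $b\wedge t$. The robot then believes exactly that the cup is broken and on the table.
\end{example}

\section{Obtainable Transitions}
\label{sec_obtain}

\begin{definition}[Obtainability]
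A transition is a triple of sentences $(\kappa,\varphi,\theta)$ together with a signature; its size is their total length. Over a given scheme, it is SCL-obtainable if some $\mathcal F$ satisfying (F1)--(F4) yields $Cn(\kappa)\diamond\varphi=Cn(\theta)$. It is CP-, MCP-, CL-, or CCL-obtainable if $\mathcal F$ can be chosen of the corresponding kind.
\end{definition}

The models of $\kappa$ are the \emph{sources}, and the models of $\theta$ are the \emph{targets}. An \emph{$m$-source transition} is one in which $\kappa$ is an explicit list of at least one and at most $m$ worlds.

\subsection{Semantic Characterization}

Fix a transition. A source is \emph{blocked} if $\varphi$ is not credible from it. Let $B$ be the set of blocked sources, and put
\[
T=[\theta],\qquad D=\bigcup_{w\in[\kappa]\setminus B}\min\big([\varphi]\cap C_w,\preceq_w\big).
\]
The transition is CL-obtainable iff $T=D$, and CCL-obtainable iff $T=D\cup B$. A \emph{cover} is a family $(R_w)_{w\in B}$, where $R_w\subseteq C_w\cap T$ is an antichain of $\preceq_w$, whose union contains $T\setminus D$. We also need a non-emptiness condition.

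\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(NE)}] If $\varphi$ is consistent, then $C_w\cap T\neq\varnothing$ for every $w\in B$.
\end{itemize}

\begin{lemma}\label{lem_cover}
Over any scheme, a transition is
\begin{enumerate}
\item SCL-obtainable iff $D\subseteq T$ and there is a cover;
\item CP-obtainable iff $D\subseteq T$, there is a cover, and (NE) holds;
\item MCP-obtainable iff $D\subseteq T$, there is a cover with all $|R_w|\leq1$, and (NE) holds.
\end{enumerate}
Given such a cover, the proxy at a blocked source $w$ can be taken to be $\varphi\vee\gamma_{R_w}$. In (b) and (c), for consistent $\varphi$, each empty $R_w$ must first be replaced by a singleton subset of $C_w\cap T$.
\end{lemma}

\begin{proof}
\underline{\bf Left-to-right implication.} Let $\mathcal F$ obtain the transition. By (F4), the sources outside $B$ contribute exactly $D$. For $w\in B$, the set $R_w=\min([f_w(\varphi)]\cap C_w,\preceq_w)$ is an antichain, and $T=D\cup\bigcup_{w\in B}R_w$. Hence, $D\subseteq T$ and these sets form a cover. If (F5) holds and $\varphi$ is consistent, they are non-empty, which gives (NE). If (F6) holds and $r\in R_w$, then $\varphi\vee\gamma_{\{r\}}$ is credible from $w$ and lies between $\varphi$ and $f_w(\varphi)$. It is therefore equivalent to $f_w(\varphi)$. Since $w$ is blocked, $R_w=\{r\}$.

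\medskip\noindent
\underline{\bf Right-to-left implication.} Take a cover, with empty sets replaced as described; (NE) makes this possible. Define
\[
f_w(\chi)=
\begin{cases}
\chi, & \text{if $\chi$ is credible from $w$},\\
\varphi\vee\gamma_{R_w}, & \text{if $w\in B$ and $\chi\equiv\varphi$},\\
\chi\vee\gamma_{\{w\}}, & \text{otherwise}.
\end{cases}
\]
The first two cases are exclusive, and (F1), (F2), and (F4) are immediate. Each value is either credible from $w$ or equivalent to its argument, so (F3) holds. In (b) and (c), the value at a consistent argument is credible, so (F5) holds. In (c), $f_w$ adds at most one world to $[\chi]$, and does so only if $\chi$ is not credible, so (F6) holds. Finally, (SCL) yields $D\cup\bigcup_{w\in B}R_w=T$.
\end{proof}

The single successor in part (c) is the counterpart of the complete theories produced by maxichoice revision~\cite{am}.

\begin{example}[Cup Scenario with Another Prior]
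In Example~\ref{ex_cup}, replace $w_2$ by $\{b,c\}$. For both sources, the only antichain in $[b\wedge t]$ with more than one world is now $[b\wedge t\wedge(u\leftrightarrow c)]$. There is no cover, so no SCL operator over $\W$ produces the outcome $b\wedge t$.
\end{example}

\subsection{Upper Bounds}

\begin{proposition}\label{prop_upper}
Over every tractable scheme, the following hold.
\begin{enumerate}
\item CL- and CCL-obtainability are in $\Pi_3^p$.
\item SCL- and CP-obtainability are in $\NEXP$.
\item MCP-obtainability is in $\PSPACE$.
\item For $2$-source transitions, SCL- and CP-obtainability are in $\PSPACE$. Moreover, a polynomial-space algorithm, given such a transition with a cover and worlds $w,r$, decides whether $r\in R_w$ in a cover depending only on the transition.
\end{enumerate}
\end{proposition}

\begin{proof}
Membership in $B$ is in $\coNP$, and membership in $D$ is in $\Sigma_2^p$. This gives (a), and shows that $D\subseteq T$ and (NE) can be checked in polynomial space. For (b), guess a cover and check it in exponential time.

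For (c), form a bipartite graph whose sides are two copies of $\mathbb M$. Join $w$ to $r$ iff either $r\notin T\setminus D$, or $w\in B$ and $r\in C_w$. A cover with all $|R_w|\leq1$ exists iff some matching saturates the right-hand vertices in $T\setminus D$. Such a matching extends to a perfect one, since the other right-hand vertices are joined to every left-hand vertex. Run the algorithm of Theorem~\ref{thm_fgt}, recomputing each entry of the adjacency matrix when it is read. The graph has exponential size, so this takes polynomial space.

For (d), introduce a variable $X_{w,r}$ for each $w\in B$ and $r\in C_w\cap T$. Covers are the satisfying assignments of the clauses
\[
\neg X_{w,r}\vee\neg X_{w,r'}\quad(r\prec_wr'),
\qquad\qquad
\bigvee_{w\in B,\ r\in C_w}X_{w,r}\quad(r\in T\setminus D).
\]
Each has at most two literals. They are satisfiable iff none is empty and no literal is mutually reachable with its negation in the implication graph~\cite{apt}. By Savitch's theorem, reachability in this graph is decidable in polynomial space.

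To select an assignment, we adapt the rule of~\cite{apt}. Let $\nu(\lambda)$ be the pair consisting of the number of literals reachable from $\lambda$ and the least literal mutually reachable with $\lambda$. Compare pairs lexicographically. If the clauses are satisfiable, then $\nu(\lambda)\neq\nu(\neg\lambda)$; make $\lambda$ true iff $\nu(\lambda)<\nu(\neg\lambda)$. The value of $\nu$ does not increase along an edge. So, if $\lambda$ is true and has an edge to $\mu$, then
$\nu(\mu)\leq\nu(\lambda)<\nu(\neg\lambda)\leq\nu(\neg\mu)$,
and $\mu$ is true. This assignment satisfies the clauses, and each of its bits is computable in polynomial space.
\end{proof}

\section{Belief Sets with Few Worlds}
\label{sec_few}

Throughout this section, the scheme is $\W$. We regard the sources as colours, and a cover as a colouring of the targets.

\subsection{Colourings as Transitions}

Let $m\in\{2,3\}$ and $I=\{1,\dots,m\}$. A \emph{list instance} is a bipartite graph, with sides $V_0,V_1$ and edges $E\subseteq V_0\times V_1$, in which every vertex and every edge $z$ has a list $L(z)\subseteq I$. Within each side, vertices are named by strings of length $\ell$. The sides, the edges, and the conditions $i\in L(z)$ are succinct. A \emph{colouring} gives every vertex and every edge a colour from its list, so that each edge differs in colour from both of its ends. Adjacent vertices may share a colour.

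\begin{lemma}\label{lem_embed}
From a list instance with $m$ colours, one can compute in polynomial time a transition with sources $w_1,\dots,w_m$ and input $\varphi=t\wedge\neg b$, and from each vertex $v$ a world $r_v$, with the following properties.
\begin{enumerate}
\item If the instance has a colouring, then the transition is CP-obtainable.
\item If $\mathcal F$ satisfies (F1)--(F4) and obtains the transition, then the instance has a colouring in which each vertex $v$ has colour $1$ iff $r_v\models f_{w_1}(\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construct the Transition.} Besides $b$ and $t$, use atoms $a_i,d_i,q_i,g_i$ for $i\in I$, and a set $N$ of atoms $p_{\sigma,h,\varepsilon}$, where $\sigma,\varepsilon\in\{0,1\}$ and $1\leq h\leq\ell$. For $v\in V_\sigma$, put $N(v)=\{p_{\sigma,h,v_h}:1\leq h\leq\ell\}$. For $J\subseteq I$, write $a_J=\{a_i:i\in J\}$, and similarly $d_J$ and $g_J$.

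The sources are $w_i=\{b,g_i\}$. All are blocked, so $D=\varnothing$. There is one target for each object in the table below, where $i,h\in I$. The target is the union of $\{b,t\}$ with the object's body and guard.
\[
{\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{\bf Object} & \text{\bf Body} & \text{\bf Guard}\\ \hline\hline
\text{vertex } v & N(v)\cup a_{L(v)} & \varnothing\\
\text{constant } z_i & \{d_i,a_i\} & \varnothing\\
\text{edge } e=(u,v) & N(u)\cup N(v)\cup a_I\cup d_{I\setminus L(e)} & \varnothing\\
\text{chain element } y_{i,h} & N\cup d_I\cup a_{I\setminus\{i\}}\cup\{q_1,\dots,q_h\} & g_{I\setminus\{i\}}
\end{array}}
\]
Let $r_v$ be the target of $v$. Each row is defined by a formula of polynomial size, built from the formulae describing the instance by reading the $h$-th bit of a name on side $\sigma$ from $p_{\sigma,h,1}$. Let $\theta$ be the disjunction of these formulae.

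\medskip\noindent
\textbf{Determine the Orders.} Put $L(z_i)=\{i\}$. The inclusions between bodies of distinct objects are exactly the following.
\begin{enumerate}[label=(\roman*)]
\item An edge $e$ contains its two ends, and the constants $z_i$ with $i\notin L(e)$.
\item The element $y_{i,h'}$ contains $y_{i,h}$ for $h<h'$.
\item The element $y_{i,h}$ contains each vertex or constant $x$ with $i\notin L(x)$.
\end{enumerate}
Indeed, the atoms in $N\cup d_I$ make the vertices and constants pairwise incomparable, and determine which of them an edge contains. The atoms in $N$ also prevent an edge from being contained in a vertex, a constant, or another edge. No chain element contains an edge, since edges contain all of $a_I$. Only chain elements contain $q_1$, and the atoms in $a_I$ separate different chains. Finally, the only atom of a vertex or constant that $y_{i,h}$ can lack is $a_i$.

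For a target with body $X$ and guard $G$, the symmetric difference with $w_j$ is $\{t\}\cup X\cup(G\triangle\{g_j\})$. Hence, comparability under $\preceq_{w_j}$ requires inclusion of bodies. In (i) and (ii) the guards are equal, so these pairs are strictly ordered from \emph{every} source. A pair in (iii) is ordered from $w_j$ iff $g_j\in g_{I\setminus\{i\}}\triangle\{g_j\}$, that is, iff $j=i$.

\medskip\noindent
\textbf{Verify (a).} Extend a colouring by giving $z_i$ colour $i$ and $y_{i,h}$ colour $h$. Let $R_{w_j}$ consist of the targets of colour $j$. The members of a pair in (i) or (ii) have different colours. In a pair in (iii), the lower member does not have colour $i$. So each $R_{w_j}$ is an antichain of $\preceq_{w_j}$, and it is non-empty. Lemma~\ref{lem_cover}(b) applies.

\medskip\noindent
\textbf{Verify (b).} The antichains $R_j=\min([f_{w_j}(\varphi)]\cap[b],\preceq_{w_j})$ have union $T$. Give each object the least colour $j$ for which its target is in $R_j$. By (ii), the $m$ elements $y_{i,1},\dots,y_{i,m}$ have distinct colours, so one of them has colour $i$. By (iii), every vertex and constant therefore has a colour from its list. In particular, $z_i$ has colour $i$. By (i), each edge has a colour from its list that differs from those of its ends.

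It remains to show that $r_v\in R_1$ iff $r_v\models f_{w_1}(\varphi)$. If $r_v$ satisfied the proxy without being in $R_1$, some world of $R_1\subseteq T$ would be strictly below it. By (i)--(iii), no target is strictly below a vertex. The converse is immediate.
\end{proof}

We apply the lemma to two families of list instances.

\begin{lemma}\label{lem_lists}
\leavevmode
\begin{enumerate}
\item Let $A\in\PSPACE$. From $1^n$ one can compute in polynomial time a colourable list instance with two colours, and from $y\in\{0,1\}^n$ a vertex which, in every colouring, has colour $1$ iff $y\in A$.
\item From a succinct CNF one can compute in polynomial time a list instance with three colours that is colourable iff the CNF is satisfiable. From each variable $x$ one can compute a vertex $\hat x$ such that, for every colouring, making $x$ true iff $\hat x$ has colour $1$ satisfies the CNF.
\end{enumerate}
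\end{lemma}

\begin{proof}
For (a), use Fact~\ref{fact_succinct}(c). Both sides are copies of $\{0,1\}^\ell$, and $(u,v)$ is an edge iff $u=v$ or $u\to v$. The copies of $\acc$ have list $\{1\}$, those of $\rej$ have list $\{2\}$, and all other lists are $\{1,2\}$. An edge can be coloured iff its ends have the same colour. Since $\to$ has out-degree at most one, $\acc$ and $\rej$ lie in different connected components, so a colouring exists. The copy of $\init(y)$ in $V_0$ is the required vertex.

For (b), read colours modulo $3$. Replace each variable $x$ by three variables $(x,j)$, and call $j\in I$ the \emph{sort} of $(x,j)$. Use $(x,j)$ for an occurrence of $x$ in position $j$ of a clause, and add the clauses $\neg(x,j)\vee(x,j+1)$, which force the three copies to agree. Each clause now contains at most one variable of each sort.

Let $V_0$ be the new variables, $V_1$ the clauses, and $E$ the occurrence relation. A variable of sort $j$ has list $\{j+1,j+2\}$, where $j+1$ means true and $j+2$ means false. The list of a clause is the set of sorts occurring in it. Suppose that a variable $v$ of sort $j$ occurs in a clause $c$, and let $i$ be the colour of $v$ that falsifies this occurrence. The edge $(v,c)$ has list $\{i,j\}$. All these data are succinct.

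Since $v$ never has colour $j$, the edge $(v,c)$ can be coloured unless $c$ has colour $j$ and $v$ has colour $i$. Thus, a choice of colours for the vertices extends to the edges iff the colour of every clause is the sort of one of its true literals. Take $\hat x=(x,3)$.
\end{proof}

\subsection{The Existence of Proxies}

\begin{theorem}\label{thm_few}
Over $\W$, both SCL- and CP-obtainability of $m$-source transitions are
\begin{enumerate}
\item $\Pi_2^p$-complete for $m=1$;
\item $\PSPACE$-complete for $m=2$;
\item $\NEXP$-complete for every fixed $m\geq3$.
\end{enumerate}
In (b) and (c), hardness holds with the fixed epistemic input $t\wedge\neg b$.
\end{theorem}

\begin{proof}
For (a), let $w$ be the source. If $w$ is blocked, Lemma~\ref{lem_cover} asks that $T$ be an antichain in $C_w$, together with (NE) in the CP case. Otherwise, it asks that $T=\min([\varphi]\cap C_w,\preceq_w)$. Each of these conditions, including being blocked and not being blocked, is in $\Pi_2^p$.

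For hardness, we use the usual saturation argument (cf.~\cite{eg92}). Given $\forall\vec x\,\exists\vec y\,\alpha$, with $\vec y$ non-empty, take one atom for each literal, and encode an assignment by its set of true literals; $b$ is false throughout. The models of $\theta$ are the encodings of the models of $\alpha$. The models of $\varphi$ are these and the \emph{saturated} worlds, which encode an assignment to $\vec x$ and contain all the atoms for $\vec y$. The source is $\varnothing$, which is not blocked. Every model of $\theta$ is minimal in $[\varphi]$, and a saturated world is minimal iff its assignment has no extension satisfying $\alpha$. So the transition is obtainable iff the quantified formula is true.

The upper bounds in (b) and (c) are in Proposition~\ref{prop_upper}. By Lemma~\ref{lem_embed}, a list instance is colourable iff its transition is CP-obtainable, and also iff it is SCL-obtainable. For (b), take the instance of Lemma~\ref{lem_lists}(a), and restrict the list of the vertex for $y$ to $\{1\}$. It remains colourable iff $y\in A$. For (c), combine Lemma~\ref{lem_lists}(b) with Fact~\ref{fact_succinct}(a).
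\end{proof}

\subsection{The Size of Proxies}

Even when proxies are known to exist, a short outcome can force one of them to record the answers to exponentially many computations.

\begin{proposition}\label{prop_universal}
Let $m=2$ and $A\in\PSPACE$, or let $m=3$ and $A\in\EXP$. From $1^n$ one can compute in polynomial time an $m$-source transition that is CP-obtainable over $\W$, and from $y\in\{0,1\}^n$ a world $r_y$, such that every $\mathcal F$ satisfying (F1)--(F4) and obtaining the transition has
\[
r_y\models f_{w_1}(\varphi)\quad\text{iff}\quad y\in A.
\]
\end{proposition}

\begin{proof}
For $m=2$, apply Lemma~\ref{lem_embed} to the instance of Lemma~\ref{lem_lists}(a). For $m=3$, apply it to the instance that Lemma~\ref{lem_lists}(b) builds from the CNF of Fact~\ref{fact_succinct}(b), using the vertex $\hat x_y$.
\end{proof}

Say that $m$-source transitions \emph{have short proxies} if, for some polynomial $p$, every $m$-source transition of size $s$ that is SCL-obtainable over $\W$ is obtained by an assignment in which each source's proxy $f_w(\varphi)$ is equivalent to a circuit of size at most $p(s)$. Lower bounds for circuits apply in particular to formulae.

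\begin{theorem}\label{thm_size}
Over $\W$, the following hold.
\begin{enumerate}
\item $1$-source transitions have short proxies.
\item $2$-source transitions have short proxies iff $\PSPACE\subseteq\Ppoly$.
\item For every fixed $m\geq3$, $m$-source transitions have short proxies iff $\NEXP\subseteq\Ppoly$.
\end{enumerate}
The same statements hold when only CP operators are considered.
\end{theorem}

\begin{proof}
For (a), the proxy is $\varphi\vee\theta$ if the source is blocked, and $\varphi$ otherwise. We prove (b) and (c) together.

\medskip\noindent
\underline{\bf Right-to-left implication.} By Lemma~\ref{lem_cover}, it suffices to find a cover whose sets have polynomial-size circuits; replacing an empty set by a singleton preserves this. For (b), the algorithm of Proposition~\ref{prop_upper}(d) has polynomial-size circuits by hypothesis. Fix the transition and $w$ in their input. For (c), apply Theorem~\ref{thm_ikw} to the predicate ``$Y$ is the table of a cover for the transition $x$'', where the table is indexed by pairs $(w,r)$ padded with zeros. Then fix $w$ in the resulting circuit.

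\medskip\noindent
\underline{\bf Left-to-right implication.} Compose a small circuit for the proxy in Proposition~\ref{prop_universal} with the map $y\mapsto r_y$. This gives polynomial-size circuits for $A$. Hence, $\PSPACE\subseteq\Ppoly$ in (b), and $\EXP\subseteq\Ppoly$ in (c).

In (c), short proxies also put obtainability of $m$-source transitions in $\EXP$. Check $D\subseteq T$, and (NE) in the CP case. Then enumerate all tuples $(\psi_w)_{w\in B}$ of circuits of size at most $p(s)$, and test whether the sets $\min([\psi_w]\cap C_w,\preceq_w)$ form a cover. By Lemma~\ref{lem_cover} and the hypothesis, the checks and some test succeed iff the transition is obtainable. Theorem~\ref{thm_few}(c) now gives $\NEXP=\EXP\subseteq\Ppoly$.
\end{proof}

The complexity assumptions behind these size lower bounds are therefore necessary as well as sufficient. For running time, no assumption is needed.

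\begin{corollary}\label{cor_time}
There is an $\epsilon>0$ such that no deterministic algorithm running in time $O(2^{s^\epsilon})$ outputs, for every $3$-source transition of size $s$ that is CP-obtainable over $\W$, circuits for the proxies of an SCL operator obtaining it.
\end{corollary}

\begin{proof}
By the time hierarchy theorem, some $A\in\EXP$ is not decidable in time $2^{O(n)}$. Its transitions in Proposition~\ref{prop_universal} have size $O(n^c)$ for some $c\geq1$. With $\epsilon=1/c$, running the algorithm and evaluating the proxy of $w_1$ at $r_y$ would decide $A$ in time $2^{O(n)}$.
\end{proof}

\section{CL, CCL, and SCL Belief Update under Bounded Change}
\label{sec_bounded}

The preceding lower bounds used few sources, each with exponentially many partially ordered successors. Under $\Ham_k$, a source has polynomially many successors, and they are totally preordered. We now show that arbitrary priors restore the difficulty, to a degree that depends on the class of operators.

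\begin{theorem}\label{thm_hamming}
For fixed $k\geq1$, obtainability of arbitrary transitions over $\Ham_k$ is complete for the class shown below.
\[
{\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
 & \text{\bf CL, CCL} & \text{\bf MCP} & \text{\bf CP, SCL}\\ \hline\hline
k=1 & \coNP & \PSPACE & \coNP\\
k\geq2 & \coNP & \PSPACE & \NEXP
\end{array}}
\]
\end{theorem}

The $\PSPACE$ and $\NEXP$ upper bounds are in Proposition~\ref{prop_upper}. Propositions~\ref{prop_conp}, \ref{prop_mcp}, and~\ref{prop_nexp} prove the rest.

\subsection{The Locally Decidable Cases}

\begin{proposition}\label{prop_conp}
CL- and CCL-obtainability over $\Ham_k$, for fixed $k\geq1$, and SCL- and CP-obtainability over $\Ham_1$, are $\coNP$-complete.
\end{proposition}

\begin{proof}
In every class, $(\top,\top,\theta)$ is obtainable iff $\theta$ is valid, which gives hardness. Balls of radius $k$ have polynomial size, so membership in $B$ and in $D$ is decidable in polynomial time. Hence, $T=D$, $T=D\cup B$, $D\subseteq T$, and (NE) are $\coNP$ conditions.

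It remains to decide the existence of a cover when $k=1$. An antichain in $C_w$ is then either $\{w\}$ or a set of neighbours of $w$, that is, of worlds at distance $1$. Call a world \emph{pinned} if it belongs to $B\cap(T\setminus D)$ and has no neighbour in $B$. We claim that a cover exists iff every world of $T\setminus D$ is pinned or has an unpinned neighbour in $B$. This is a $\coNP$ condition.

If it holds, let each pinned source cover itself, and let every other blocked source cover its neighbours in $T$. Conversely, take a cover. A pinned world $w$ can be covered only by itself, so $R_w=\{w\}$. Let $r\in T\setminus D$ be unpinned. If $r\in B$, then $r$ has a neighbour in $B$, and that neighbour is unpinned because it is adjacent to $r$. If $r\notin B$, then $r$ is covered by a neighbour, which cannot be pinned.
\end{proof}

\subsection{Paths in the Hamming Cube}

Both remaining reductions need a succinct directed graph to be laid out among the worlds without unintended short distances.

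Fix a finite set of \emph{cells}. A \emph{state} is a partial function $z$ from cells to $\{0,1\}$, viewed as a set of pairs. A state may be given an \emph{active cell} $h$. Its \emph{successors} are then obtained by erasing $h$ if $h\in\dom(z)$, and by writing either bit in $h$ otherwise.

Let $\rho\in\{1,2\}$. Use one atom for each cell, and $\rho$ further atoms for each pair of a cell and a bit. For a set $J$ of cells, let $\langle J,z\rangle$ consist of the atoms of the cells in $J$ and of the pairs in $z$. Put
\[
\tgt(z)=\langle\dom(z),z\rangle,\qquad \src(z)=\langle\dom(z)\triangle\{h\},z\rangle,
\]
the latter for states with an active cell $h$. Both maps are injective.

\begin{lemma}\label{lem_distance}
The distance from $\src(z)$ to $\tgt(z')$ is $1$ if $z'=z$, is $\rho$ if $z'$ is a successor of $z$, and exceeds $\rho$ otherwise.
\end{lemma}

\begin{proof}
The distance is $|\dom(z)\triangle\{h\}\triangle\dom(z')|+\rho\,|z\triangle z'|$, which is $1$ for $z'=z$. For $z'\neq z$, it is at least $\rho$. Equality holds iff $\dom(z')=\dom(z)\triangle\{h\}$ and $|z\triangle z'|=1$, that is, iff $z'$ is a successor of $z$.
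\end{proof}

\paragraph{Phases.}
Group the cells into \emph{registers} of $\ell\geq2$ cells. The \emph{phase} from a register $X$ to a register $Y$ is a sequence of $2\ell+1$ domains. It starts at $X$, adds the cells of $Y$ one at a time, and then removes the cells of $X$ one at a time, ending at $Y$. If the domain of a state is followed by another in this sequence, its active cell is the one in which the two domains differ.

Let $O$ be a succinct binary relation on $\{0,1\}^\ell$. The \emph{states of the phase with filter $O$} are all states with these domains, except those with domain $X\cup Y$ whose pair of contents is outside $O$. Through these states, there is a path of successors from the state holding only $u$ in $X$ to the state holding only $v$ in $Y$ iff $(u,v)\in O$. Since there are polynomially many domains, the corresponding worlds $\src(z)$ and $\tgt(z)$ are defined by formulae of polynomial size.

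\paragraph{The Epistemic Input.}
Given sources, targets, and $k\geq\rho$, add $k+1$ new atoms, and let $\varphi$ be their conjunction. Make all of them false in every source, and exactly the first $k-\rho$ true in every target. Then every source is blocked under $\Ham_k$, so $D=\varnothing$. Every distance from a source to a target increases by $k-\rho$. Thus, a target is credible from a source iff their original distance is at most $\rho$, and credible targets are ordered by original distance. Below, we state the original distances.

\subsection{Maximal Consistency-Preserving SCL Update Operators}

\begin{proposition}\label{prop_mcp}
For every fixed $k\geq1$, MCP-obtainability over $\Ham_k$ is $\PSPACE$-hard.
\end{proposition}

\begin{proof}
We implement the classical reduction of reachability to matching~\cite{csv}, with $\rho=1$. Let $A\in\PSPACE$ and let $y$ be an input. Let $O$ be the relation $\to$ of Fact~\ref{fact_succinct}(c), with the pair $(\acc,\acc)$ added. Take three registers, and let $Z$ consist of the states of the phases from register $1$ to $2$, from $2$ to $3$, and from $3$ to $1$, all with filter $O$. Their domains form a cycle of $6\ell$ distinct sets, so every state has exactly one active cell.

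Let $z_0$ and $z_1$ hold $\init(y)$ and $\acc$, respectively, in register $1$ and nothing elsewhere. The added pair lets $\acc$ move round the registers. Hence, $z_1$ is reachable from $z_0$ in $Z$ iff $y\in A$.

The sources are $\src(z)$ for $z\in Z\setminus\{z_1\}$, and the targets are $\tgt(z)$ for $z\in Z\setminus\{z_0\}$. Condition (NE) holds, since $z_0$ has a successor in $Z$, and every other source has its own target. There are equally many sources and targets. By Lemmas~\ref{lem_cover}(c) and~\ref{lem_distance}, the transition is MCP-obtainable iff some bijection $\beta:Z\setminus\{z_1\}\to Z\setminus\{z_0\}$ maps each state to itself or to a successor.

A simple path from $z_0$ to $z_1$ gives such a bijection: move each state on the path one step forward, and fix the others. Conversely, iterate $\beta$ from $z_0$. No state repeats, as $\beta$ is injective and $z_0$ is outside its range. The iteration therefore ends at $z_1$, and traces a path of successors.
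\end{proof}

\subsection{General and Consistency-Preserving SCL Update Operators}

With two non-zero distances available, a source must choose between its nearer and its more distant targets. This choice can carry a truth value.

\begin{proposition}\label{prop_nexp}
For every fixed $k\geq2$, SCL- and CP-obtainability over $\Ham_k$ are $\NEXP$-hard.
\end{proposition}

\begin{proof}
Take a succinct CNF. Replace each literal by a new variable, and, for each original variable, add a clause saying that its two new variables are not both true. The result is equisatisfiable, and each of its clauses is entirely positive or entirely negative. Pad all names to a common length $\ell$. For $\sigma\in\{+,-\}$, let $Q_\sigma$ be the set of clauses of sign $\sigma$, and let $O_\sigma$ consist of the pairs $(x,c)$ such that $c\in Q_\sigma$ and $x$ occurs in $c$. These sets are succinct.

\medskip\noindent
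\textbf{Construct the Transition.} Take $\rho=2$ and one phase, from $X$ to $Y$. Call a state \emph{initial} if its domain is $X$, and \emph{final} if its domain is $Y$; identify such states with their contents. Let $Z_\sigma$ consist of the states of the phase with filter $O_\sigma$, omitting the final states outside $Q_\sigma$. Take three new atoms, and put $S_+=\{s_1\}$ and $S_-=\{s_2,s_3\}$.

The targets are $\tgt_\sigma(z)=\tgt(z)\cup S_\sigma$, for $z\in Z_\sigma$. There are two kinds of sources.
\begin{itemize}
\item For each non-final $z\in Z_\sigma$, the target $\tgt_\sigma(z)$ has a \emph{relay} $\src(z)\cup S_\sigma$. By Lemma~\ref{lem_distance} and $|S_+\triangle S_-|=3$, its credible targets are $\tgt_\sigma(z)$, at distance $1$, and the targets $\tgt_\sigma(z')$ of the successors $z'\in Z_\sigma$, at distance $2$.
\item Each variable $x$ has a \emph{selector} $\tgt(x)$. Its credible targets are $\tgt_+(x)$, at distance $1$, and $\tgt_-(x)$, at distance $2$. Every other target is at distance at least $\rho+1=3$.
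\end{itemize}
In particular, (NE) holds. The members of an antichain are equidistant from the source. So a relay cannot cover both its own target and a successor, and a selector covers at most one target. By Lemma~\ref{lem_cover}, it suffices to prove that a cover exists iff the CNF is satisfiable.

\medskip\noindent
\underline{\bf Right-to-left implication.} Given a satisfying assignment, let the selector of $x$ cover $\tgt_+(x)$ if $x$ is true, and $\tgt_-(x)$ otherwise. Call a target of sign $\sigma$ \emph{live} if it is reachable, by zero or more successor steps in $Z_\sigma$, from a selected target of that sign. Let the relay of each live target cover all its successors, and let every other relay cover its own target. All live targets are covered. Every final target is live, because its clause is satisfied. Each remaining target is covered by its relay.

\medskip\noindent
\underline{\bf Left-to-right implication.} Given a cover, make $x$ true iff its selector covers $\tgt_+(x)$. Consider a target that is not covered by its own relay. If it is initial, it is covered by a selector. Otherwise, it is covered by the relay of a predecessor, and that predecessor is then not covered by its own relay either.

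Let $c\in Q_\sigma$. The target $\tgt_\sigma(c)$ has no relay, so we may apply this observation repeatedly, moving backwards through the phase. We reach an initial target $\tgt_\sigma(x)$ that is covered by its selector and has a path to $c$ in $Z_\sigma$. Hence, $x$ occurs in $c$. It is true if $\sigma=+$, and false if $\sigma=-$. In both cases, $c$ is satisfied.
\end{proof}

This completes the proof of Theorem~\ref{thm_hamming}. The gap between its outer columns is unconditional.

\begin{corollary}
For fixed $k\geq2$ and $j\geq1$, neither SCL- nor CP-obtainability over $\Ham_k$ has a polynomial-time many-one reduction to CL- or CCL-obtainability over $\Ham_j$.
\end{corollary}

\begin{proof}
A reduction would give $\NP\subseteq\NEXP\subseteq\coNP$. Then $\NP=\coNP$, and so $\NP=\NEXP$, contrary to the non-deterministic time hierarchy theorem.
\end{proof}

\section{Conclusion}

This article studied the proxies needed to produce a prescribed outcome in selective credibility-limited belief update. Under Winslett's order with one irreversible atom, a complete prior admits a short, explicit proxy whenever it admits any. With a second world, the existence of proxies becomes $\PSPACE$-complete, and with a third, $\NEXP$-complete. In these two cases, short proxies always suffice exactly if the corresponding class has polynomial-size circuits. Under bounded change of at least two atoms, the CCL, MCP, and CP classes of Aravanis and Koutras have obtainability problems complete for $\coNP$, $\PSPACE$, and $\NEXP$, respectively. The difficulty comes from dividing the outcome among the blocked sources. Maximality turns this division into a matching problem, which keeps it in polynomial space for every tractable scheme.

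Several questions remain. Our reductions use unrestricted outcome formulae, and the complexity may be lower for Horn or Krom outcomes. One may also ask what happens when a single MCP operator must account for several transitions with the same input, since the matchings are then coupled. Finally, it would be useful to find further properties of transformation functions that guarantee short proxies for all obtainable transitions, while still allowing the partial realization of compound inputs.

\begin{thebibliography}{99}
\small

\bibitem{abchj} R.~Aharoni, E.~Berger, M.~Chudnovsky, F.~Havet, and Z.~Jiang. Cooperative colorings of trees and of bipartite graphs. \emph{Electronic Journal of Combinatorics}, 27(1), 2020. arXiv:1806.06267.

\bibitem{ahhs} R.~Aharoni, R.~Holzman, D.~Howard, and P.~Spr\"ussel. Cooperative colorings and independent systems of representatives. \emph{Electronic Journal of Combinatorics}, 22(2), P2.27, 2015.

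\bibitem{agm} C.~Alchourr\'on, P.~G\"ardenfors, and D.~Makinson. On the logic of theory change: Partial meet contraction and revision functions. \emph{Journal of Symbolic Logic}, 50(2), 1985.

\bibitem{am} C.~Alchourr\'on and D.~Makinson. On the logic of theory change: Contraction functions and their associated revision functions. \emph{Theoria}, 48, 1982.

\bibitem{ak} T.~Aravanis and C.~D.~Koutras. Selective credibility-limited belief update. arXiv:2607.28523, 2026.

\bibitem{apt} B.~Aspvall, M.~Plass, and R.~Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters}, 8(3), 1979.

\bibitem{bn} R.~Booth and A.~Nittka. Reconstructing an agent's epistemic state from observations about its beliefs and non-beliefs. \emph{Journal of Logic and Computation}, 18(5), 2008.

\bibitem{bor} A.~Borodin. On relating time and space to size and depth. \emph{SIAM Journal on Computing}, 6(4), 1977.

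\bibitem{cdls} M.~Cadoli, F.~Donini, P.~Liberatore, and M.~Schaerf. The size of a revised knowledge base. \emph{Artificial Intelligence}, 115(1), 1999.

\bibitem{csv} A.~Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth reducibility. \emph{SIAM Journal on Computing}, 13(2), 1984.

\bibitem{djp} J.~Delgrande, Y.~Jin, and F.~J.~Pelletier. Compositional belief update. \emph{Journal of Artificial Intelligence Research}, 32, 2008.

\bibitem{eg92} T.~Eiter and G.~Gottlob. On the complexity of propositional knowledge base revision, updates, and counterfactuals. \emph{Artificial Intelligence}, 57, 1992.

\bibitem{eg96} T.~Eiter and G.~Gottlob. The complexity of nested counterfactuals and iterated knowledge base revisions. \emph{Journal of Computer and System Sciences}, 53(3), 1996.

\bibitem{fgt} S.~Fenner, R.~Gurjar, and T.~Thierauf. Bipartite perfect matching is in quasi-NC. In \emph{Proceedings of STOC}, 2016. arXiv:1601.06319.

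\bibitem{fh} E.~Ferm\'e and S.~O.~Hansson. Selective revision. \emph{Studia Logica}, 63(3), 1999.

\bibitem{fkps} E.~Ferm\'e, S.~Konieczny, R.~Pino P\'erez, and N.~Schwind. Credible models of belief update. In \emph{Proceedings of KR}, 2023.

\bibitem{for} K.~Forbus. Introducing actions into qualitative simulation. In \emph{Proceedings of IJCAI}, 1989.

\bibitem{ikw} R.~Impagliazzo, V.~Kabanets, and A.~Wigderson. In search of an easy witness: Exponential time vs.\ probabilistic polynomial time. \emph{Journal of Computer and System Sciences}, 65(4), 2002.

\bibitem{km} H.~Katsuno and A.~Mendelzon. On the difference between updating a knowledge base and revising it. In P.~G\"ardenfors, editor, \emph{Belief Revision}. Cambridge University Press, 1992.

\bibitem{kra} J.~Kratochv\'il. Precoloring extension with fixed color bound. \emph{Acta Mathematica Universitatis Comenianae}, 62(2), 1993.

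\bibitem{lib} P.~Liberatore. Belief revision by examples. arXiv:1409.5340, 2014.

\bibitem{pap} C.~Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{py} C.~Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3), 1986.

\bibitem{wil} R.~Williams. Improving exhaustive search implies superpolynomial lower bounds. \emph{SIAM Journal on Computing}, 42(3), 2013.

\bibitem{win} M.~Winslett. Reasoning about action using a possible models approach. In \emph{Proceedings of AAAI}, 1988.

\end{thebibliography}
\end{document}
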